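# A Gaussian comparison theorem for stationary log-concave Fokker–Planck channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how fast a stationary Langevin diffusion with a log-concave law on $\mathbb R^d$ loses information about its initial state. At every time, the mutual information is comparable to that of the Ornstein–Uhlenbeck channel with the same covariance. The comparison loses universal factors in size and in time, and a further factor of at most $\log\log(16d)$ in time for the upper bound. If $\sigma_1^2\ge\dots\ge\sigma_d^2$ are the covariance eigenvalues, the time needed to reach one nat lies between constant multiples of $\max_k\sigma_k^2\log(2k)$ and $\sum_k\sigma_k^2/k$. The proof builds on the recent Kannan–Lovász–Simonovits theorem. The comparison fails for Rényi information of order two: over isotropic convex bodies, the worst-case time is $d^{2/3}$ up to logarithms, against $\log d$ for Shannon information.

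## I. Introduction

A noisy system gradually forgets where it started. Wibisono, Jog and Loh [1] treat such a system as a channel from $X_0$ to $X_t$. Extending the I-MMSE relation [2], they identify the rate at which $I(X_0;X_t)$ decreases with a mutual Fisher information. Their identity does not say how large this rate is, and the examples they evaluate all have explicit transition laws. Later work studies the sign of the second derivative [3], [4]. The question of predictability that motivates [1] asks for the size of $I(X_0;X_t)$ itself.

We address this question for Langevin channels with a log-concave stationary law of covariance $\Sigma$. The closest earlier work is by Liang, Mitra and Wibisono [5]. For the stationary input, their bounds read
$$I(X_0;X_t)\le\frac{\operatorname{Tr}\Sigma}{2t},\qquad I(X_0;X_t)\le\frac{\alpha\operatorname{Tr}\Sigma}{e^{2\alpha t}-1},\tag{1}$$
where the second requires $\alpha$-strong log-concavity. Exponential decay also follows from a logarithmic Sobolev inequality. Such inequalities hold for bounded [6] or subgaussian [7] log-concave laws, but fail for the exponential distribution. These estimates are one-sided and assign a single rate to the system, whereas a high-dimensional system generally forgets on many time scales.

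Our main theorem bounds the whole information curve from both sides, for every log-concave law, in terms of $\Sigma$ alone. Informally, a principal component of variance $\sigma^2$ is remembered for a time of order $\sigma^2$, however the potential couples it to the others. No smoothness, strong convexity or symmetry is assumed. The two sides differ by a time change of order at most $\log\log(16d)$, which we have not been able to remove in general.

The main new tool is a Poincaré inequality for bounded matrix fields. It holds at the scale of any chosen covariance eigenvalue, with an error proportional to the *number* of larger eigenvalues, regardless of their size. We prove it by observing the slow directions through an adaptive Gaussian channel. The I-MMSE relation controls the effect of these observations on the remaining directions.

Section II defines the channel and states the results we quote. Section III presents the theorems and examples, and Section IV discusses open problems. All proofs are in the appendices.

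## II. Background and problem setup

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $h$ for differential entropy. The class $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives.

### A. The Langevin channel

Let $\mu=e^{-V}$ be a probability density on $\mathbb R^d$, with $V\colon\mathbb R^d\to(-\infty,\infty]$ convex. Let $\Sigma$ be its covariance, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. We use coordinates in which $\Sigma=\operatorname{diag}(\sigma_i^2)$. The channel is
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim\mu.\tag{2}$$
Its generator is $L=\Delta-\langle\nabla V,\nabla\rangle$ and its semigroup is $P_t$. For nonsmooth $V$, equation (2) denotes the reversible diffusion with Dirichlet form $\int|\nabla f|^2d\mu$. When $\mu$ is uniform on a convex body, this is reflected Brownian motion.

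Following [5], we define the *independence time*
$$T(\varepsilon)=\inf\{t>0: I(X_0;X_t)\le\varepsilon\}.$$

If $\mu$ is Gaussian, (2) is the Ornstein–Uhlenbeck channel, whose mutual information is
$$I_\Sigma(t)=\sum_{i=1}^d\phi(t/\sigma_i^2),\qquad \phi(x)=-\tfrac12\log(1-e^{-2x}).$$

### B. Results on log-concave measures

We use the following three results.

**(F1) The KLS theorem** [8]. There is a universal $K\ge1$ such that every log-concave density $\nu$, in any dimension, satisfies
$$\operatorname{Var}_\nu f\le K\|\operatorname{Cov}\nu\|_{\rm op}\int|\nabla f|^2d\nu$$
for all locally Lipschitz $f\in L^2(\nu)$.

**(F2) The slicing theorem** [9]. There is a universal $S\ge0$ such that a log-concave density on $\mathbb R^n$ with covariance $A$ is bounded by $e^{Sn}(\det A)^{-1/2}$. Hence its entropy is at least $\frac12\log\det A-Sn$.

**(F3) Stability** [10]. If log-concave measures on $\mathbb R^d$ converge weakly to $\mu$, then the finite-dimensional distributions of their stationary diffusions converge weakly to those of (2).

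We call $\mu$ *regular* if $V$ is smooth on $\mathbb R^d$, its derivatives of order at least two are bounded, and $\nabla^2V\succeq\epsilon\,\mathrm{Id}$ for some $\epsilon>0$. For any log-concave $\mu$, the measures
$$\mu_\epsilon\propto\big(\mu*\mathcal N(0,\epsilon\,\mathrm{Id})\big)\,e^{-\epsilon|x|^2/2}\tag{3}$$
are regular, since the higher derivatives of their potentials are given by cumulants of uniformly strongly log-concave posteriors. As $\epsilon\to0$, they converge to $\mu$ weakly and in covariance.

## III. Main results

### A. Comparison with the Gaussian channel

Let $r$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain an eigenvalue of $\Sigma$. Set
$$\ell=\min\{r,\ \log\log(16d)\}\ge1.$$

**Theorem 1.** [Proof in Appendix C] *For every log-concave density $\mu$ on $\mathbb R^d$ and every $t>0$, the stationary channel (2) satisfies*
$$\frac1C\,I_\Sigma(Ct)\ \le\ I(X_0;X_t)\ \le\ C\,I_\Sigma\Big(\frac{t}{C\ell}\Big).$$

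For the independence time we obtain bounds with no explicit dependence on dimension.

**Theorem 2.** [Proof in Appendix C] *Under the same assumptions, for $0<\varepsilon\le1$,*
$$c\max_{k\le d}\sigma_k^2\log\frac{2k}{\varepsilon}\ \le\ T(\varepsilon)\ \le\ C\Big(\sum_{k=1}^d\frac{\sigma_k^2}{k}+\sigma_1^2\log\frac1\varepsilon\Big).$$
*The ratio of the two bounds is at most $C\ell$.*

### B. From covariance to Fisher information

The upper bounds rest on the following inequality.

**Theorem 3.** [Proof in Appendix B] *There is a universal $C_1\ge1$ with the following property. Let $\mu$ be regular, and let $G\in C_b^\infty$ be a field of symmetric $d\times d$ matrices with $\|G(x)\|_{\rm op}\le1$ for all $x$. Then for every integer $0\le k<d$,*
$$\int\|G\|^2d\mu\le C_1\sigma_{k+1}^2\int\Big(\|\nabla G\|^2+\operatorname{Tr}(\nabla^2V\,G^2)\Big)d\mu+C_1k.$$

We apply it to the sensitivity of the channel to its input. Let $D_t$ be the derivative of $X_t$ with respect to $X_0$, with the noise held fixed. Define
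$$N(t)=\mathbb E\|D_t\|^2,\qquad \tau_k=\sum_{k<j\le d}\frac{\sigma_j^2}{j}.$$
Since $D_t$ is a contraction, $N(t)$ measures the number of directions still remembered at time $t$.

**Theorem 4.** [Proof in Appendix B] *For regular $\mu$ and $t>0$,*
$$I(X_0;X_t)\le\int_{t/2}^\infty\frac{N(s)}s\,ds.\tag{4}$$
*Moreover, for all integers $k\ge1$ and all $s,t\ge0$,*
$$N(4C_1\tau_k)\le2C_1k,\qquad N(t+s)\le e^{-s/(C_1\sigma_1^2)}N(t).\tag{5}$$

To prove (4), we bound the mutual Fisher information by $N(t/2)/t$ and integrate the identity of [1].

### C. Rényi information

Let $p_t(x,y)$ be the transition density with respect to $\mu$. The Rényi divergence of order two between the law of $(X_0,X_t)$ and $\mu\otimes\mu$ is
$$I_2(t)=\log\iint p_t^2\,d\mu\,d\mu=\log\operatorname{Tr}P_{2t}.$$
For Gaussian $\mu$ it equals $2I_\Sigma(t)$. Nevertheless, it admits no comparison like Theorem 1, even when the support is compact.

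Call a convex body $\Omega$ *isotropic* if its uniform law has identity covariance. For that law, let $T_2(\Omega)=\inf\{t:I_2(t)\le1\}$.

**Theorem 5.** [Proof in Appendix D] *For all sufficiently large $d$,*
$$c\,d^{2/3}\le\sup_\Omega T_2(\Omega)\le C\,d^{2/3}(\log d)^{4/3},$$
*where the supremum is over isotropic convex bodies in $\mathbb R^d$. Some such body has at least $\exp(cd^{2/3})$ Neumann eigenvalues below $C$.*

### D. Special cases

*1) Isotropic laws.* Here $\ell=1$, and $T(\varepsilon)\asymp\log(2d/\varepsilon)$. This includes the bodies in Theorem 5. The first bound in (1) gives only $T(\varepsilon)\le d/(2\varepsilon)$.

*2) Power-law spectra.* Suppose $\sigma_k^2=k^{-\alpha}$ with $\alpha>0$. Taking $k=\min\{d,\lfloor e^{1/\alpha}\rfloor\}$ in the lower bound of Theorem 2 gives
$$T(1)\asymp\min\{1+1/\alpha,\ \log(2d)\}.$$
For fixed $\alpha\le1$ this is bounded as $d\to\infty$, although $\operatorname{Tr}\Sigma$ diverges.

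*3) One slow direction.* Suppose $\sigma_1^2=1$ and all other eigenvalues equal $s\le1$. Then $\ell\le2$ and $T(1)\asymp1+s\log d$. By comparison, (1) combined with a dimension-free logarithmic Sobolev inequality would give $O(\log(2+sd))$. For $s=1/\log d$, that bound has order $\log d$, while the true order is $1$.

### E. Other diffusion matrices and inputs

For a constant matrix $b\succ0$, consider $dX_t=-\frac12b\nabla V(X_t)\,dt+b^{1/2}dW_t$. The map $x\mapsto\sqrt2\,b^{-1/2}x$ reduces this to (2). Theorems 1 and 2 therefore hold with $\Sigma$ replaced by $2b^{-1/2}\Sigma b^{-1/2}$.

For an input law $\nu\le M\mu$, the mutual information is at most $\int\mathrm{KL}(P_t(x,\cdot)\,\|\,\mu)\,d\nu(x)$. The upper bound in Theorem 1 then holds with an additional factor $M$.

## IV. Discussion and future work

We do not know whether the factor $\ell$ is necessary. It arises because the proof treats the scales of $\Sigma$ one after another, whereas a Gaussian channel relaxes on all scales simultaneously. A similar doubly logarithmic loss occurs in the spectral profile method for Markov chains [11], which our differential inequality resembles.

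It is conjectured in [1] that the derivatives of mutual information alternate in sign. For arbitrary inputs this fails already at the second derivative [3], and the analogous conjecture for entropy is also false [12]. The function $I_\Sigma$ is completely monotone, so Theorem 1 places each stationary log-concave curve between two rescalings of a completely monotone one. It does not determine the signs of derivatives.

It would also be useful to treat inputs far from equilibrium. The example behind Theorem 5 shows that regions of exponentially small mass can carry slow modes that the covariance does not detect.

## Appendix A. Proofs of lemmas

In Sections A and B below, $\nu=e^{-V}$ is any regular density, with mean $a$, covariance $A$ and generator $L$. Integrals are with respect to $\nu$.

For a vector field $v\in C_b^\infty$, put $\delta v=\langle\nabla V,v\rangle-\operatorname{div}v$. Then $\delta$ is the adjoint of $\nabla$, and $\delta\nabla=-L$. Two integrations by parts give $\int(\delta v)^2=\int\operatorname{Tr}((\nabla v)^2)+\int\langle\nabla^2V\,v,v\rangle$. Equivalently,
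$$Q(v):=\int\|\nabla v\|^2+\int\langle\nabla^2V\,v,v\rangle=\int(\delta v)^2+\frac12\int\|\nabla v-(\nabla v)^\top\|^2.\tag{6}$$
We also use the fact that $\{L\psi:\psi\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\nu)$ [13].

### A. Vector fields

The first lemma is a weighted form of a known bound for one-forms on convex domains [14].

**Lemma 1.** *Every vector field $v\in C_b^\infty$ satisfies $\int|v|^2\le K\|A\|_{\rm op}\,Q(v)$.*

*Proof.* Put $\Lambda=K\|A\|_{\rm op}$. Choose $\psi_n\in C_c^\infty$ with $-L\psi_n\to\delta v$ in $L^2$, and let $w_n=v-\nabla\psi_n$. Then $\delta w_n\to0$ in $L^2$.

By (F1) and Cauchy–Schwarz,
$$\int|\nabla\psi_n|^2\le\Lambda\int(L\psi_n)^2=\Lambda\int(\delta v)^2+o(1).$$
In particular $\operatorname{Var}\psi_n$ is bounded. Since $\delta w_n$ has mean zero, $\int\langle w_n,\nabla\psi_n\rangle=\int\psi_n\,\delta w_n\to0$.

Also $\int w_n=\int x\,\delta w_n\to0$. Applying (F1) to each component of $w_n$, and then (6), gives
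$$\int|w_n|^2\le\Lambda Q(w_n)+o(1)=\frac\Lambda2\int\|\nabla v-(\nabla v)^\top\|^2+o(1).$$
Add the two displayed estimates and use (6) for $v$. ∎

### B. Third moments

For $v\in\mathbb R^d$, define $\kappa(v)=\int\langle v,x-a\rangle(x-a)(x-a)^\top$. The next proof adapts Klartag's improved Lichnerowicz argument [15].

**Lemma 2.** *Suppose $\nabla^2V\succeq b\,vv^\top$ with $b\ge0$, and let $m=v^\top Av$. Then $bm\le1$ and*
$$\|A^{-1/2}\kappa(v)A^{-1/2}\|^2\le4Km(1-bm).$$

*Proof.* The substitution $x\mapsto A^{-1/2}(x-a)$, $v\mapsto A^{1/2}v$ reduces the claim to $a=0$ and $A=\mathrm{Id}$.

Choose $\psi_n\in C_c^\infty$ with $-L\psi_n\to\langle v,x\rangle$ in $L^2$. Then $\int(L\psi_n)^2\to m$ and $\int\langle v,\nabla\psi_n\rangle\to m$. By (6) and Jensen's inequality,
$$\limsup_n\int\|\nabla^2\psi_n\|^2\le m-bm^2.$$
This proves $bm\le1$.

For a symmetric matrix $M$, we have $\operatorname{Tr}(M\kappa(v))=2\lim_n\int\langle Mx,\nabla\psi_n\rangle$. The vector $Mx$ has mean zero and second moment $\|M\|^2$. Subtract the mean of $\nabla\psi_n$, then apply Cauchy–Schwarz and (F1). This gives $\operatorname{Tr}(M\kappa(v))\le2\|M\|\sqrt{K(m-bm^2)}$. Take $M=\kappa(v)$. ∎

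### C. Removing the slow directions

For $z\in\mathbb R^d$ and $B\succeq0$, let $\mu_{z,B}$ be the probability density proportional to $e^{\langle z,x\rangle-x^\top Bx/2}\mu(x)$.

**Lemma 3.** *Let $\mu$ be regular, let $0\le k<d$, and suppose $\sigma_{k+1}=1$. For every $\eta>0$ there is a random pair $(z,B)$ such that*
$$\mathbb E\,\mu_{z,B}=\mu,\qquad\mathbb E\operatorname{Tr}B\le Ck,\qquad\mathbb P\big(\|\operatorname{Cov}\mu_{z,B}\|_{\rm op}>1024K\big)\le\eta.$$

*Proof.* For $k=0$, take $z=0$ and $B=0$. Assume from now on that $k\ge1$.

*Step 1: Localization.* We use Eldan's stochastic localization with a control matrix and a spectral potential, as in [16], [6], [9]. Write $\mu_t=\mu_{z_t,B_t}$, with mean $a_t$, covariance $A_t$ and third moments $\kappa_t$. Starting from $(0,0)$, solve
$$dz_t=\Gamma_t\,dW_t+\Gamma_t^2a_t\,dt,\qquad dB_t=\Gamma_t^2\,dt.$$
The control $\Gamma_t$ will be symmetric and bounded. It is first deterministic and then a smooth function of $A_t$.

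Strong convexity bounds each centered moment of $\mu_{z,B}$ uniformly in $(z,B)$. In particular, the mean is Lipschitz in $z$. So the solution exists for all time, and the stochastic integrals below are martingales.

Itô's formula gives $d\mu_t(x)=\mu_t(x)\langle x-a_t,\Gamma_t\,dW_t\rangle$. Hence $\mathbb E\mu_t=\mu$ and
$$dA_t=\sum_i\kappa_t(\Gamma_te_i)\,dW_t^i-A_t\Gamma_t^2A_t\,dt.$$

*Step 2: A potential.* Fix a smooth convex $f$ with $f=0$ on $[0,1]$, $f'=1$ on $[2,\infty)$, and $f''\le2$. Then $(\lambda-2)_+\le f(\lambda)\le(\lambda-1)_+$. For $\lambda\ge\lambda'>0$,
$$\lambda\lambda'\,\frac{f'(\lambda)-f'(\lambda')}{\lambda-\lambda'}\le32,\tag{7}$$
where the quotient means $f''(\lambda)$ if $\lambda=\lambda'$. For $\lambda\le4$ this follows from $f''\le2$. For $\lambda>4$, the expression vanishes if $\lambda'\ge2$ and is at most $4$ otherwise.

The second derivative of $A\mapsto\operatorname{Tr}f(A)$ in a symmetric direction $E$ is $\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}E_{ij}^2$, in an eigenbasis of $A$. By (7), it is at most $32\|A^{-1/2}EA^{-1/2}\|^2$.

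Let $R$ be a fixed matrix of full row rank, and put $\tilde A_t=RA_tR^\top$. The matrix $\tilde A_t^{-1/2}RA_t^{1/2}$ has orthonormal rows, so conjugating by it does not increase the Hilbert–Schmidt norm. Therefore, for almost every $t$,
$$\frac d{dt}\mathbb E\operatorname{Tr}f(\tilde A_t)\le-\mathbb E\operatorname{Tr}\big(f'(\tilde A_t)RA_t\Gamma_t^2A_tR^\top\big)+16\sum_i\mathbb E\|A_t^{-1/2}\kappa_t(\Gamma_te_i)A_t^{-1/2}\|^2.\tag{8}$$

*Step 3: Observing the first $k$ coordinates.* Let $t_1=\sigma_1^2\ge1$. On $[0,t_1]$, choose the diagonal control for which
$$B_t=\operatorname{diag}(b_1(t),\dots,b_k(t),0,\dots,0),\qquad b_i(t)=\min\{t/\sigma_i^2,1\}.$$
Let $A_t^\parallel$ and $A_t^\perp$ be the diagonal blocks of $A_t$ on the first $k$ and the last $d-k$ coordinates. Since $A_0^\perp\preceq\mathrm{Id}$, we have $f(A_0^\perp)=0$.

Apply (8) with $R$ the projection onto the last $d-k$ coordinates. Dropping the nonpositive first term and using Lemma 2,
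$$\mathbb E\operatorname{Tr}f(A_{t_1}^\perp)\le64K\int_0^{t_1}\sum_{i\le k}b_i'\,\mathbb E\big[(A_t)_{ii}\big(1-b_i(A_t)_{ii}\big)\big]\,dt.\tag{9}$$

During this stage, $\mu_t$ is distributed as the posterior of $X\sim\mu$ given $Y_t=(\sqrt{b_i(t)}X_i+Z_i)_{i\le k}$, where $Z$ is an independent standard Gaussian. Let $\mathcal I(t)=I(X;Y_t)$. The I-MMSE relation [2] states that
$$2\mathcal I'(t)=\sum_{i\le k}b_i'(t)\,\mathbb E(A_t)_{ii}.$$
Since $\mathbb E(A_t)_{ii}\le\sigma_i^2$, we get $2\mathcal I(1)\le k$. At time $t_1$ every $b_i$ equals $1$. Adding independent noise does not decrease entropy, so (F2) gives
$$2\mathcal I(t_1)\ge\sum_{i\le k}\log\sigma_i^2-\big(2S+\log(2\pi e)\big)k.$$

Bound the bracket in (9) by $(A_t)_{ii}$ for $t\le1$, and by $1/b_i-(A_t)_{ii}$ for $t\ge1$. Both bounds hold because $0\le b_i(A_t)_{ii}\le1$. The integral in (9) is thus at most
$$2\mathcal I(1)+\sum_{i\le k}\log\sigma_i^2-2\big(\mathcal I(t_1)-\mathcal I(1)\big)\le Ck.$$
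This cancellation is why the sizes of $\sigma_1,\dots,\sigma_k$ do not appear in the result.

Lemma 2, applied to unit vectors in the first $k$ coordinates, gives $A_{t_1}^\parallel\preceq\mathrm{Id}$. Also $A_{t_1}\preceq2(A_{t_1}^\parallel\oplus A_{t_1}^\perp)$. By monotonicity of eigenvalues,
$$\mathbb E\operatorname{Tr}f(A_{t_1}/4)\le\mathbb E\operatorname{Tr}(A_{t_1}/4-\mathrm{Id})_+\le\tfrac12\,\mathbb E\operatorname{Tr}f(A_{t_1}^\perp)\le Ck.\tag{10}$$

*Step 4: Adaptive observations.* The first stage may have created new directions of large variance, which we now observe. Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that vanishes on $[0,512K]$ and equals $1$ on $[1024K,\infty)$. For $t>t_1$, set $\Gamma_t=\chi(A_t)$.

Apply (8) with $R=\frac12\mathrm{Id}$, and Lemma 2 with $b=0$. Writing $\lambda_i$ for the eigenvalues of $A_t$,
$$\frac d{dt}\mathbb E\operatorname{Tr}f(A_t/4)\le-\mathbb E\sum_i\chi(\lambda_i)^2\Big(\frac{\lambda_i^2}4-64K\lambda_i\Big)\le-\mathbb E\operatorname{Tr}\Gamma_t^2.$$
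With (10), this gives $\int_{t_1}^\infty\mathbb E\operatorname{Tr}\Gamma_t^2\,dt\le Ck$. Since $\operatorname{Tr}B_{t_1}=k$, we have $\mathbb E\operatorname{Tr}B_t\le Ck$ for all $t$.

Finally, $\operatorname{Tr}\Gamma_t^2\ge1$ whenever $\|A_t\|_{\rm op}>1024K$. The probability of this event is therefore integrable over $t>t_1$, and so it is at most $\eta$ at some deterministic time. Take $(z,B)$ at that time. ∎

## Appendix B. Proofs of the Fisher information bounds

Write $H=\nabla^2V$.

### A. Proof of Theorem 3

The inequality is invariant under dilation, so assume $\sigma_{k+1}=1$. Take $(z,B)$ from Lemma 3. The measure $\mu_{z,B}$ is regular, and its potential has Hessian $H+B$.

When its covariance has operator norm at most $1024K$, apply Lemma 1 to each column of $G$. Since $\operatorname{Tr}(BG^2)\le\operatorname{Tr}B$,
$$\int\|G\|^2d\mu_{z,B}\le1024K^2\Big(\int\big(\|\nabla G\|^2+\operatorname{Tr}(HG^2)\big)d\mu_{z,B}+\operatorname{Tr}B\Big).$$
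On the remaining event, which has probability at most $\eta$, the left side is at most $d$. Take expectations and let $\eta\to0$. ∎

### B. Proof of Theorem 4

*The bounds (5).* The derivative flow satisfies $\dot D_t=-H(X_t)D_t$ with $D_0=\mathrm{Id}$, so $\|D_t\|_{\rm op}\le1$. Define
$$G_t(x)=\mathbb E[D_t^\top D_t\mid X_0=x].$$
Then $0\preceq G_t\preceq\mathrm{Id}$. By regularity, all derivatives of the flow in $x$ have deterministic bounds on bounded time intervals. Hence $G_t\in C_b^\infty$, locally uniformly in $t$.

The Markov property gives $G_{s+t}(x)=\mathbb E_x[D_s^\top G_t(X_s)D_s]$. Differentiating at $s=0$,
$$\partial_tG_t=LG_t-HG_t-G_tH.$$
The operator on the right is symmetric for the inner product $\int\operatorname{Tr}(GG')\,d\mu$. So $\int\operatorname{Tr}(G_sG_{t-s})\,d\mu$ does not depend on $s\in[0,t]$. It follows that
$$N(t)=\int\|G_{t/2}\|^2d\mu,\qquad-N'(t)=\int\Big(\|\nabla G_{t/2}\|^2+2\operatorname{Tr}(HG_{t/2}^2)\Big)d\mu.$$
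Theorem 3 now yields
$$N(t)\le-C_1\sigma_{j+1}^2N'(t)+C_1j\qquad(0\le j<d).\tag{11}$$
The case $j=0$ is the exponential bound in (5).

For $j\ge1$, (11) gives $-N'\ge j/\sigma_{j+1}^2$ as long as $N\ge2C_1j$. Going from $N\le2C_1(j+1)$ to $N\le2C_1j$ therefore takes time at most $4C_1\sigma_{j+1}^2/(j+1)$. Since $N(0)=d$, summing over $k\le j<d$ proves the first bound in (5). For $k\ge d$ that bound is immediate.

*The bound (4).* Let $g_1,\dots,g_q\in C_b^\infty$ be bounded below by a positive constant and sum to $1$. Draw a label $U_t$ from $X_t$, with probabilities $g_u(X_t)$. Then $I(U_t;X_0)=\sum_u\operatorname{Ent}_\mu(P_tg_u)$, which tends to $0$ by (F1). Integration by parts gives the identity of [1] in the form
$$-\frac d{dt}I(U_t;X_0)=J(U_t;X_0):=\sum_u\int\frac{|\nabla P_tg_u|^2}{P_tg_u}\,d\mu.$$

The Bismut–Elworthy–Li formula [17] states that
$$\nabla P_tg(x)=\mathbb E_x[g(X_t)\,\xi],\qquad\xi=\frac{\sqrt2}t\int_{t/2}^tD_s^\top dW_s.$$
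By Cauchy–Schwarz, $|\nabla P_tg_u|^2/P_tg_u\le\mathbb E_x[g_u(X_t)|\xi|^2]$. Summing over $u$ gives
$$J(U_t;X_0)\le\mathbb E|\xi|^2=\frac2{t^2}\int_{t/2}^tN(s)\,ds\le\frac{N(t/2)}t.$$
Integrating from $t$ to $\infty$ proves (4) with $U_t$ in place of $X_t$.

The indicators of any finite measurable partition are $L^1(\mu)$ limits of such families $(g_u)$: convolve with a Gaussian and mix with the uniform label. Mutual information is lower semicontinuous, and $I(X_0;X_t)$ is the supremum over finite partitions of the output. This proves (4). ∎

## Appendix C. Proofs of Theorems 1 and 2

Write $I(t)=I(X_0;X_t)$.

### A. Upper bounds

It suffices to treat regular $\mu$. For general $\mu$, use the approximation (3), fact (F3), and lower semicontinuity of mutual information. The covariance eigenvalues converge, and $\ell$ at most doubles when $\epsilon$ is small.

Fix $u>0$, and set
$$n=n(u)=\sum_ie^{-u/\sigma_i^2},\qquad k=\lceil3n\rceil.$$
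Since $je^{-u/\sigma_j^2}\le n\le k/3$, we have $\sigma_j^2\le u/\log(3j/k)$ for $k<j\le d$. If $k<d$, then
$$\tau_k\le u\int_k^d\frac{dx}{x\log(3x/k)}\le u\log\log(3d).$$
Alternatively, group the terms of $\tau_k$ by the dyadic interval containing $\sigma_j^2$. A group with last index $j$ contributes at most $2\sigma_j^2\log(j/k)\le2u$. Thus $\tau_k\le2\ell u$, which also holds trivially when $k\ge d$.

By (5), $N(8C_1\ell u)\le2C_1k$. If $n\ge1/3$, then $k\le6n$. If $n<1/3$, then $k=1$, and a further time $C_1u$ multiplies the bound by $e^{-u/\sigma_1^2}\le n$. In both cases,
$$N(9C_1\ell u)\le12C_1\,n(u).$$

Insert this into (4), and use
$$\int_x^\infty\frac{e^{-v}}v\,dv\le\int_x^\infty\frac{dv}{e^v-1}=2\phi(x/2).$$
The result is $I(t)\le24C_1I_\Sigma\big(t/(36C_1\ell)\big)$, the upper bound of Theorem 1.

For Theorem 2, let $t_*=4C_1\tau_1+C_1\sigma_1^2\log(2eC_1/\varepsilon)$. By (5), $N(t_*)\le\varepsilon$. Then (4) and (5) give
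$$I(2t_*)\le\varepsilon\,C_1\sigma_1^2/t_*\le\varepsilon.$$

### B. Lower bounds

Here $\mu$ is any log-concave density, and we may assume it is centered. The function $x_i/\sigma_i$ has norm $1$ and Dirichlet energy $\sigma_i^{-2}$. Jensen's inequality for its spectral measure gives
$$\mathbb E[X_{0,i}X_{t,i}]\ge\sigma_i^2e^{-t/\sigma_i^2}.\tag{12}$$
In particular, $\mathbb E(X_{t,i}-X_{0,i})^2\le2t$.

*Slow directions.* For any $k$, restricting to the first $k$ coordinates gives
$$I(t)\ge h(X_{0,\le k})-h(X_{0,\le k}-X_{t,\le k}).$$
Bound the first entropy by (F2), and the second by the Gaussian maximum entropy bound. Optimizing over $k$ gives, with $C_0=4\pi e^{1+2S}$,
$$I(t)\ge\frac12\sum_i\log_+\frac{\sigma_i^2}{C_0t}.\tag{13}$$

*Fast directions.* Every stationary log-concave Langevin diffusion $(Z_s)$ satisfies
$$\mathbb E\,e^{\langle\theta,Z_0-Z_s\rangle}\le e^{s|\theta|^2}.\tag{14}$$
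Indeed, in the regular case, subtract the equations for the path and for its time reversal, as in [18]. This gives $Z_s-Z_0=(W_s-\hat W_s)/\sqrt2$, where $W$ and $\hat W$ are each Brownian motions. Cauchy–Schwarz proves (14). The general case follows from (F3) and Fatou's lemma.

Fix $k$, and put
$$Z_0=(X_{0,i}/\sigma_i)_{i\le k},\qquad m=\mathbb E[Z_0\mid X_t],\qquad M=\mathbb E|m|^2,\qquad\rho=e^{-t/\sigma_k^2}.$$
By (12) and Cauchy–Schwarz, $M\ge k\rho^2$.

The law of $Z_0$ is isotropic and log-concave. Starting from $Z_0$, run the Langevin diffusion of *that law*, conditionally independently of $X_t$, for time $s=K\log(2/\rho)$. By (F1),
$$\mathbb E\big|\mathbb E[Z_s\mid Z_0]\big|^2\le ke^{-2s/K}\le M/4.$$
Hence $\mathbb E\langle m,Z_s\rangle\le M/2$, while $\mathbb E\langle m,Z_0\rangle=M$.

Data processing gives $I(t)\ge I(m;Z_0,Z_s)$. Apply the variational formula for relative entropy conditionally on $m$, using (14) with $\theta=m/(4s)$:
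$$I(t)\ge\frac{\mathbb E\langle m,Z_0-Z_s\rangle}{4s}-\frac M{16s}\ge\frac M{16s}.$$
Since $\log(2/\rho)\le1/\rho$, we conclude that
$$I(t)\ge\frac k{16K}\,e^{-3t/\sigma_k^2}\qquad(1\le k\le d).\tag{15}$$

*Conclusion of Theorem 1.* Put $y=16K\,I(t)$. By (15),
$$\sum_ke^{-6t/\sigma_k^2}\le\sum_k\min\{1,y^2/k^2\}\le2y.$$
We have $\phi(x)\le\frac12\log_+(1/x)+e^{-2x}$ for all $x>0$, and $C_0\ge3$. With (13), this gives $I_\Sigma(C_0t)\le(1+32K)I(t)$. ∎

*Conclusion of Theorem 2.* For $\varepsilon\le1$, (13) and (15) give
$$T(\varepsilon)\ge\frac{\sigma_1^2}{e^2C_0},\qquad T(\varepsilon)\ge\frac{\sigma_k^2}3\log\frac k{16K\varepsilon}.$$
Together these imply the stated lower bound.

For the ratio of the two bounds, let $t_0=\max_k\sigma_k^2\log(2k)$. Then
$$\sum_k\frac{\sigma_k^2}k\le t_0\sum_{k\le d}\frac1{k\log(2k)}\le Ct_0\log\log(16d).$$
Also, a dyadic group with last index $j$ contributes at most $2\sigma_j^2(1+\log j)\le Ct_0$. So the sum is at most $C\ell t_0$. ∎

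## Appendix D. Proof of Theorem 5

### A. Lower bound

Let $m=\lfloor d^{2/3}\rfloor$ and $n=d-m-1$. Consider the convex body
$$\Omega=\big\{(x,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^n:\ x\ge0,\ |y|_\infty\le1+x/m,\ |z|_\infty\le1-2x/n\big\}.$$
The coordinate $x$ has density $w(x)\propto(1+x/m)^m(1-2x/n)^n$ on $[0,n/2]$. We have $-(\log w)'\ge1$ throughout, and $-(\log w)'\le4$ on $[0,n/4]$.

Thus $x$ is stochastically dominated by a standard exponential variable, and $w\le C$. Every coordinate consequently has variance between $c$ and $C$. Sign symmetries make the covariance diagonal. Putting $\Omega$ in isotropic position therefore changes Rayleigh quotients by at most a constant factor.

Let $R(x)=1+x/m$ and $u=y/R(x)$. Then $u$ is uniform on $[-1,1]^m$ and independent of $x$. Let $\mathcal G$ be the span of the $2^m$ functions $\prod_{i\in E}\sin(\pi u_i/2)$, for $E\subseteq\{1,\dots,m\}$. These are orthogonal Neumann eigenfunctions of the cube, so $\mathbb E|\nabla g|^2\le3m\,\mathbb Eg^2$ for all $g\in\mathcal G$.

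Let $\zeta$ be a translate of a fixed smooth bump function, supported in $[n/4-1,n/4]$, with $\int\zeta^2=1$. For $g\in\mathcal G$, define
$$F(x,y,z)=\zeta(x)\,w(x)^{-1/2}g(u).$$
Then $\mathbb EF^2=\mathbb Eg^2$. Using $|u|^2\le m$ and $R'=1/m$,
$$|\nabla F|^2\le\frac1w\Big(2\big(\zeta'-\tfrac12\zeta(\log w)'\big)^2g^2+\frac{3\zeta^2}{R^2}|\nabla g|^2\Big).$$
On the support of $\zeta$, we have $R\ge n/(5m)$ for large $d$. Therefore
$$\mathbb E|\nabla F|^2\le C\Big(1+\frac{m^3}{n^2}\Big)\mathbb EF^2\le C\,\mathbb EF^2.$$

By the min–max principle, the isotropic image of $\Omega$ has at least $2^m$ Neumann eigenvalues below $C$. For this body $I_2(t)\ge m\log2-2Ct$, and so $T_2\ge cd^{2/3}$.

### B. Upper bound

Let $\Omega$ be any centered isotropic convex body, with uniform law $\mu$. We use two known estimates. The first is the Harnack inequality [19]: for bounded $g\ge0$ and $x,y\in\Omega$,
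$$(P_tg(x))^2\le P_t(g^2)(y)\,e^{|x-y|^2/(2t)}.$$
The second is Milman's mean-width bound [20]: for a standard Gaussian vector $Z$,
$$\mathbb E\sup_{x\in\Omega}\langle Z,x\rangle\le\omega:=Cd\log^2d.$$
For nonsymmetric bodies, this is his bound for the $L_p$-centroid body with $p=d$.

By Sudakov's inequality, for every $\rho>0$ the body has a partition into at most $\exp(C\omega^2/\rho^2)$ cells of diameter at most $2\rho$. If $x$ lies in a cell $E$ of positive measure, integrate the Harnack inequality over $y\in E$. By duality,
$$\int p_t(x,y)^2\,d\mu(y)\le\frac{e^{2\rho^2/t}}{\mu(E)}.$$
Integrating in $x$ gives $I_2(t)\le C\omega^2/\rho^2+2\rho^2/t$. The choice $\rho^2=\omega\sqrt t$ yields $I_2(t)\le C\omega/\sqrt t$.

By (F1), every nonzero Neumann eigenvalue is at least $1/K$. Hence
$$\operatorname{Tr}P_{4t}-1\le e^{-2t/K}\operatorname{Tr}P_{2t}\le\exp\Big(-\frac{2t}K+\frac{C\omega}{\sqrt t}\Big).$$
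The right side is at most $1$ when $t$ is a sufficiently large constant multiple of $\omega^{2/3}$. For this $t$ we have $I_2(2t)\le\log2$, so $T_2(\Omega)\le Cd^{2/3}(\log d)^{4/3}$. ∎
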